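\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Ascending Multiplier Methods for Block-Structured Integer Programming under a Dimension-Free Slater Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

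\IEEEtitleabstractindextext{%
\begin{abstract}
Augmented Lagrangian methods for integer programs with $p$ blocks and $m$ coupling rows solve one block at a time, and we show that such an iteration can remain infeasible forever. We give two multiplier methods that provably stop at a feasible point. They access the blocks only by linear minimization, never compute a fractional solution, and allow the blocks to arrive online. They require the convexified problem to be feasible with a margin. This margin depends on the capacities and on the number $k$ of rows used by one block solution, but not on $m$ or $p$. For $0/1$ row usage and unit capacities, a fractional load of at most $1/(4k)$ lets a deterministic method find a feasible point with at most $2p$ subproblems. For $0/1$ usage and capacity $B$, a randomized method succeeds at load $Bk^{-1/B}/110$ and at load $B-O(\sqrt{B\ln(2kB)})$, with $p\cdot\mathrm{poly}(k,B)\ln(2m)$ expected subproblems. These margins have optimal order when $B\le k^{1/4}$. As consequences, online routing against a fixed request sequence attains congestion bounds of local-lemma type with few reroutings per request, and a bipartite hypergraph of rank $k$ that satisfies Haxell's condition with factor $4k^2$ can be perfectly matched in deterministic linear time.
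\end{abstract}
\begin{IEEEkeywords}
Integer programming, augmented Lagrangian method, finite termination, online algorithms, hypergraph matching
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{W}{e} study the integer program
\begin{equation}\label{ip}
\min\ c^\top x\quad\text{s.t.}\quad Ax=\sum_{j=1}^pA_jx_j\le b,\quad x_j\in\X_j\ \ \forall j,
\end{equation}
with $m$ coupling rows. Each $\X_j$ is a nonempty set of binary vectors. It may be exponentially large, but we can minimize a linear function over it, and we call one such minimization a \emph{subproblem}. In train timetabling, for example, $\X_j$ consists of the space-time paths of train $j$, and the rows express headway and track capacities. When every block must be served, even finding a feasible point is NP-hard.

Wang, Zhang, Pu, Gao and Wen \cite{wang} proposed an augmented Lagrangian method (ALM) for \eqref{ip} whose inner loop is block coordinate descent (BCD). It schedules all trains of a large railway instance within minutes. Its theory has a gap, however: BCD returns a blockwise minimizer, whereas the convergence theorem for the outer loop assumes a global one. This leaves a basic question. Under what condition on the data does a method made of single-block subproblems and multiplier updates reach a feasible point, and how many subproblems does it need?

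\subsection{Related Work}

The decomposition methods in \cite{sun} obtain global solutions of mixed-integer programs by building models from cuts. Methods based on block subproblems alone usually ensure feasibility by tightening $b$ \cite{vujanic,falsone}. In the worst case that tightening grows with $m$, so it gives no information for the unit capacities considered in \cite{wang}. Negotiated-congestion routers \cite{pathfinder} are closely related heuristics.

Much smaller margins are known to guarantee that an integer solution exists. The Lov\'asz Local Lemma rounds a fractional solution with a loss governed by the column sparsity \cite{llrs}. Resampling \cite{mt} and partial resampling \cite{hs} make this constructive, and deterministic versions appear in \cite{harris}. These algorithms take the fractional solution, or the probability distribution, as input. The dynamic local lemma of \cite{dynamic} likewise works with prescribed resampling distributions.

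With unit capacities, feasibility of \eqref{ip} is a hypergraph matching problem. Hall-type conditions for it were found by Haxell \cite{haxell}, by Aharoni and Haxell \cite{ah}, and by Aharoni, Berger and Meshulam \cite{abm}. The last result implies that a fractional load of $1/k$ suffices when each block solution uses at most $k$ rows. Its proof is topological, and the bound is tight \cite{wdowinski}. Annamalai \cite{annamalai} made Haxell's theorem algorithmic, with a small slack and an exponent that depends on $k$. Buci\'c, He, Huang and Saranurak \cite{bhhs} removed the dependence on $k$ under a stronger condition.

If blocks arrive online and cannot be reassigned, the congestion may exceed the optimum by a factor $\Omega(\ln m)$, even for $k=1$ \cite{anr}. With a few reassignments per arrival, constant factors are known for machine assignment and single-source flows \cite{gks,kls}.

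\subsection{Contributions}

\begin{itemize}
\item[(i)] We show that the ALM of \cite{wang} with the classical BCD update can stall at an infeasible point, even if $k=5$ and the fractional load is arbitrarily small (Proposition~\ref{stall}).
\item[(ii)] For $0/1$ usage and unit capacities, we keep the block step of \cite{wang}, give each row its own penalty, and change the parameter update. If the fractional load is at most $1/(4k)$, the new method finds a feasible point with at most $2p$ subproblems. With more subproblems, its cost exceeds that of the fractional point by an arbitrarily small amount (Theorem~\ref{det}).
\item[(iii)] For general capacities and coefficients, we give a randomized multiplier method that terminates under an explicit margin independent of $m$ and $p$ (Theorem~\ref{rand}). For $0/1$ usage and a common capacity $B\le k^{1/4}$, a margin of this order is necessary even for a solution to exist (Proposition~\ref{lower}).
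\item[(iv)] Under the same conditions, both methods work online (Corollary~\ref{online}). The first also improves the polynomial running time of \cite{bhhs} to linear time under the same hypothesis (Theorem~\ref{hyper}).
\end{itemize}

Existence under margins of this order is known, and offline one can also solve the relaxation and then round it by \cite{hs}. What is new is that the fractional point occurs only in our proofs. The multipliers are learned while the integer solution is being repaired. This gives the online guarantees and the bound $2p$, which is within a factor two of the number needed to look at every block.

Several ingredients are borrowed. Ascending prices come from the auction algorithm \cite{bertsekas}, and outbidding by a factor two comes from streaming matching \cite{fkmsz}. The second method uses the perturbed leader of Kalai and Vempala \cite{kv}, the release of a random subset as in \cite{hs}, and a count of execution records in the spirit of \cite{mt}.

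\subsection{Notation and Organization}

We write $\N_p=\{1,\dots,p\}$, $\one$ for the all-ones vector, $\mathbf e_i$ for a unit vector, and $(\beta)_r=\beta(\beta-1)\cdots(\beta-r+1)$. As in \cite{wang}, $\T_{\X_j}(v)$ denotes a minimizer of $v^\top x_j$ over $\X_j$. We call $A_jx_j$ the \emph{usage} of $x_j$.

Section~\ref{sec:margin} introduces the margin and explains why it is needed. Section~\ref{sec:methods} describes the methods and Section~\ref{sec:conv} analyzes them. Applications follow in Section~\ref{sec:app}.

\section{The Slater Margin}\label{sec:margin}

The following normalization is in force throughout.

\begin{assumption}\label{norm}
Every usage vector has at most $k$ nonzero entries, and these lie in $[a,1]$ for some $a\in(0,1]$.
\end{assumption}

Any instance can be put in this form for some $k$ and $a$. Subtract from $A_jx_j$ its coordinatewise minimum over $\X_j$, using a variable fixed at one, then adjust $b$ and scale the rows. The case $a=1$ is called \emph{$0/1$ usage}.

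\begin{definition}
A \emph{fractional point} is a vector $y=(y_1;\dots;y_p)$ with $y_j\in\operatorname{conv}\X_j$. Its \emph{load} is $\|Ay\|_\infty$. It is a \emph{Slater point for $\bar b$} if $Ay\le\bar b$.
\end{definition}

We first determine how far $\bar b$ must lie below $b$. In the examples of this section a block is given by a list of options. Thus $\X_j$ consists of unit vectors, and the options are the columns of $A_j$.

\begin{proposition}\label{lower}
Let $B$ and $k$ be positive integers. There are infeasible instances with $0/1$ usage and $b=B\one$ that have a fractional point of load at most
\begin{itemize}
\item[(i)] $4Bk^{-1/B}$;
\item[(ii)] $B+2-\frac14\sqrt{B\ln k}$, provided that $\ln k\le B\le k^{1/4}$ and $k$ is sufficiently large.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $N=\lfloor k^{1/B}\rfloor$ and index the rows by $\{1,\dots,N\}^{B+1}$. Block $j\le B+1$ chooses a value and uses the $N^B$ rows whose $j$th coordinate has that value. The row formed by the chosen values is used $B+1$ times. The uniform fractional point has load $(B+1)/N\le4Bk^{-1/B}$.

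(ii) Let $t=\lfloor\frac14\sqrt{B\ln k}\rfloor\le B/4$. Take $k$ rows and $p=2(B+1-t)\ge B+1$ blocks with two options each. Independently for every row and block, a fair coin decides which of the two options uses the row. The uniform fractional point has load $B+1-t$. For a fixed $x$, each row is used exactly $B+1=p/2+t$ times with probability
\[
\binom{p}{p/2+t}2^{-p}\ge\frac{\ee^{-4t^2/p}}{p+1}\ge\frac{k^{-1/4}}{p+1},
\]
by the standard entropy bound for binomial coefficients. Hence some $x$ is feasible with probability at most $2^p\exp(-k^{3/4}/(p+1))$. Since $p\le2k^{1/4}+2$, this is less than one for large $k$.
\end{proof}

A margin alone does not make the existing ALM converge. That method applies exact cyclic block minimization to
\begin{equation}\label{oldal}
c^\top x+\lambda^\top(Ax-b)+\tfrac\rho2\|(Ax-b)_+\|^2
\end{equation}
and then, with a step size $\alpha>0$, sets
\begin{equation}\label{oldupd}
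\lambda\leftarrow(\lambda+\alpha(Ax-b))_+,\quad
\rho\leftarrow\rho+\tfrac\alpha2\|(Ax-b)_+\|^2 .
\end{equation}

\begin{proposition}\label{stall}
For every positive integer $N$ there is a feasible instance with $0/1$ usage, $b=\one$, $k=5$ and a fractional point of load $1/N$ on which the iteration \eqref{oldal}--\eqref{oldupd}, started from $x=0$ and $\lambda=0$, never finds a feasible point. This holds for every initial penalty $\rho^0>0$ and all step sizes.
\end{proposition}

\begin{proof}
Each of the first $10N$ blocks can use its own home row at cost $0$, or one of its own $N$ spare rows at cost $1$. Split the home rows into $2N$ groups of five, and give $N$ groups to each of two further blocks. Each of these two can use one of its groups or a common row $0$, always at cost $0$. Choosing spare rows and groups gives a feasible point, and choosing them uniformly gives load $1/N$.

The first sweep puts the first $10N$ blocks on their home rows and the last two on row $0$. As long as this iterate persists, \eqref{oldupd} gives $\lambda_0=2(\rho-\rho^0)$ and leaves all other multipliers at zero. Each of the last two blocks pays $\lambda_0+\rho/2=5\rho/2-2\rho^0$ for staying and $5\rho/2$ for moving. Every other block pays $0$ for staying and $1$ for moving. So the iterate never changes.
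\end{proof}

In this example the pool of past iterates holds a single point, so recombining iterates does not help either.

\section{Ascending Multiplier Methods}\label{sec:methods}

Both methods maintain a set $\Pl\subseteq\N_p$ of \emph{placed} blocks that together satisfy the coupling rows. The other blocks are \emph{waiting}. An iteration solves one subproblem for a waiting block and may \emph{release} some placed blocks, which then wait again. Multipliers never decrease. When $\Pl=\N_p$, the current point is feasible and the method stops.

\subsection{A deterministic method for unit capacities}

\begin{assumption}\label{unit}
The usage is $0/1$ and $b=\one$.
\end{assumption}

We replace the scalar penalty in \eqref{oldal} by a vector $\rho\in\R^m_+$:
\[
L(x,\lambda,\rho)=c^\top x+\lambda^\top(Ax-\one)+\frac12\sum_{i=1}^m\rho_i\big((Ax)_i-1\big)_+^2 .
\]
Waiting blocks enter $L$ with the value zero. Each placed block $l$ carries a weight $w_l>0$, and we set
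\begin{equation}\label{price}
\rho=2\sum_{l\in\Pl}w_lA_lx_l,\qquad\pi=\lambda+\rho/2 .
\end{equation}
Consider a waiting block $j$. On an occupied row $i$ it incurs the penalty $\frac12\rho_i(A_jx_j)_i$. The same formula holds on a free row, where $\rho_i=0$. Hence $\T_{\X_j}(c_j+A_j^\top\pi)$ minimizes $L$ exactly over block $j$. This is the linearization used in \cite{wang}.

\begin{algorithm}[ht]
\caption{Ascending ALM}\label{alg1}
\KwIn{Increments $\delta_1,\dots,\delta_p>0$.}
Set $\lambda=0$ and $\Pl=\emptyset$\;
\While{$\Pl\ne\N_p$}{
Choose any waiting block $j$ and let $\pi$ be given by \eqref{price}\;
Set $x_j=\T_{\X_j}(c_j+A_j^\top\pi)$\;
Set $w_j=2(\delta_j+\pi^\top A_jx_j)$\;
\ForEach{$l\in\Pl$ with $(A_lx_l)^\top A_jx_j>0$}{
Release $l$ and set $\lambda\leftarrow\lambda+w_lA_lx_l$\;}
Add $j$ to $\Pl$\;}
\end{algorithm}

When a block is released, its penalty moves into the multiplier. One iteration therefore changes the price vector by
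\begin{equation}\label{mono}
\pi\leftarrow\pi+w_jA_jx_j .
\end{equation}
A block that has only expensive choices receives a large weight, and this discourages other blocks from displacing it.

\subsection{A randomized method for general capacities}

Let $\beta_i=\lfloor b_i\rfloor$ if all usages of row $i$ are $0$ or $1$, and $\beta_i=\lfloor b_i\rfloor-1$ otherwise. If adding one block would violate row $i$, then the placed blocks use at least $\beta_i$ units of it.

Suppose that $\beta_i\ge1$ for all $i$. Choose integers $1\le r_i\le\beta_i$, put $R=\max_ir_i$, and define
\begin{equation}\label{par}
\bar b_i=\left(\frac{(\beta_i)_{r_i}}{\ee^3k(R+1)}\right)^{1/r_i},\quad
s_i=\frac{r_i}{\bar b_i},\quad h=\max_is_ib_i .
\end{equation}
Here $s_i$ is the multiplier step of row $i$, and $h\ge1$ is the scale of a random perturbation.

\begin{algorithm}[ht]
\caption{Perturbed multiplier method}\label{alg2}
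\KwIn{The parameters \eqref{par}.}
Set $\lambda=0$ and $\Pl=\emptyset$\;
\While{$\Pl\ne\N_p$}{
Let $j$ be the waiting block of smallest index\;
Draw a fresh $\xi\in\R^m_+$ with independent exponential entries of mean $h/a$\;
Set $x_j=\T_{\X_j}(A_j^\top(\lambda-\xi))$\;
\eIf{$A_jx_j+\sum_{l\in\Pl}A_lx_l\le b$}{
\emph{Accept}: add $j$ to $\Pl$\;}{
\emph{Reject}: let $i$ be the first violated row, and discard $x_j$\;
Release $r_i$ blocks one after another, each drawn from the current $\Pl$ with probability proportional to $(A_lx_l)_i$\;
Set $\lambda_i\leftarrow\lambda_i+s_i$\;}}
\end{algorithm}

The release step is well defined, since at least $\beta_i\ge r_i$ placed blocks use row $i$. Algorithm~\ref{alg2} seeks a feasible point. Remark~\ref{cost} shows how to include the objective.

\section{Convergence Analysis}\label{sec:conv}

Let $f_j(x_j)=c_j^\top x_j-\min_{z\in\X_j}c_j^\top z$, and let $f^0$ be the sum of these minima. Then $f_j\ge0$ on $\operatorname{conv}\X_j$ and $\sum_jf_j(x_j)=c^\top x-f^0$.

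\subsection{Convergence of the deterministic method}

\begin{theorem}\label{det}
Let Assumption~\ref{unit} hold. Suppose that some fractional point $y$ satisfies
\begin{equation}\label{quarter}
(A_jx_j)^\top Ay\le\tfrac14\quad\text{for all }j\in\N_p,\ x_j\in\X_j ,
\end{equation}
as is the case when its load is at most $1/(4k)$. Then Algorithm~\ref{alg1} stops at a feasible point $x$. If $N_j$ is the number of subproblems solved for block $j$, then
\begin{equation}\label{main}
\sum_{j=1}^p\delta_jN_j+2c^\top x\le2\sum_{j=1}^p\delta_j+2c^\top y .
\end{equation}
In particular, if all $\delta_j$ equal $\delta$, the following hold.
\begin{itemize}
\item[(i)] When run with $c=0$, the method solves at most $2p$ subproblems.
\item[(ii)] For general $c$, it solves at most $2p+2(c^\top y-f^0)/\delta$ subproblems, and $c^\top x\le c^\top y+p\delta/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
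\[
W_l=2\big(\delta_l+f_l(y_l)+\pi^\top A_ly_l\big),\quad
\Phi=\sum_{l=1}^pW_l-\sum_{l\in\Pl}w_l .
\]
When block $l$ is placed, $x_l$ minimizes the affine function $f_l(\cdot)+\pi^\top A_l(\cdot)$ over $\X_l$, and hence over $\operatorname{conv}\X_l$. Comparing with $y_l$ gives $w_l+2f_l(x_l)\le W_l$. By \eqref{mono}, $W_l$ never decreases, so this inequality persists while $l$ stays placed. Consequently, at all times,
\begin{equation}\label{philower}
\Phi\ge2\sum_{l\in\Pl}f_l(x_l)+\sum_{l\notin\Pl}W_l\ge0 .
\end{equation}

Consider an iteration for block $j$. By \eqref{mono} and \eqref{quarter}, the sum $\sum_lW_l$ increases by
\[
2w_j(A_jx_j)^\top Ay\le w_j/2 .
\]
Every released block shares a row with $x_j$. With $\rho$ and $\pi$ taken before the iteration, the released weights therefore sum to at most
\[
\tfrac12\rho^\top A_jx_j\le\pi^\top A_jx_j=w_j/2-\delta_j .
\]
Placing $j$ subtracts $w_j$ from $\Phi$. Altogether, $\Phi$ decreases by at least $\delta_j$.

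Initially $\Phi=2\sum_l\delta_l+2(c^\top y-f^0)$. By \eqref{philower} the method stops, and at that time $\Phi\ge2(c^\top x-f^0)$. This proves \eqref{main}. Statements (i) and (ii) follow because $c^\top x\ge f^0$ and $N_j\ge1$.
\end{proof}

The algorithm does not depend on $y$, so (ii) holds for the cheapest fractional point satisfying \eqref{quarter}. By the tightness result of \cite{wdowinski}, the load $1/(4k)$ is within a factor four of the largest one that guarantees feasibility.

\subsection{Convergence of the randomized method}

The difficulty here is that the sampling distribution changes with $\lambda$, while $\lambda$ depends on earlier samples. The current distribution may overload some rows even in expectation. We show that a rejection either is unlikely or increases a smoothed dual function, which is bounded above.

With probability one, $(\lambda-\xi)^\top u$ has a unique minimizer over the finite set $U_l=\{A_lx_l:x_l\in\X_l\}$. Let $P_l^\lambda$ be its distribution. The smoothed dual function is
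\[
g(\lambda)=\sum_{l=1}^p\E\min_{u\in U_l}(\lambda-\xi)^\top u-\lambda^\top\bar b .
\]
Given $\lambda\ge0$ and a row $i$, we write
\begin{equation}\label{ell}
\lambda^+=\lambda+s_i\mathbf e_i,\quad
\ell_l=\sum_{u\in U_l}P_l^{\lambda^+}(u)\,u_i,\quad
\ell=\sum_{l=1}^p\ell_l .
\end{equation}
Finally, let $D=k(1+\ln m)/a$.

\begin{lemma}\label{smooth}
The following statements hold.
\begin{itemize}
\item[(i)] $P_l^\lambda(u)\le\ee^{s_iu_i/h}P_l^{\lambda^+}(u)$ for all $l$ and $u\in U_l$.
\item[(ii)] $g(\lambda^+)-g(\lambda)\ge s_i(\ell-\bar b_i)$.
\item[(iii)] If there is a Slater point for $\bar b$, then $g(\lambda)-g(0)\le phD$ for all $\lambda\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $u_i=0$ and $u$ is the minimizer for $(\lambda,\xi)$, then it is also the minimizer for $(\lambda^+,\xi)$, since usages are nonnegative. Otherwise $u_i\ge a$. If $u$ is the minimizer for $(\lambda,\xi)$, then it is the minimizer for $(\lambda^+,\xi+s_i\mathbf e_i)$. This translation multiplies the density of $\xi$ by $\ee^{-s_ia/h}\ge\ee^{-s_iu_i/h}$.

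(ii) Let $u^+$ be the minimizer in $U_l$ for $(\lambda^+,\xi)$. Then
\[
\min_{u\in U_l}(\lambda-\xi)^\top u\le(\lambda^+-\xi)^\top u^+-s_iu_i^+ .
\]
Take expectations and sum over $l$.

(iii) Let $y$ be the Slater point. Since $\xi\ge0$, we have $g(\lambda)\le\lambda^\top(Ay-\bar b)\le0$. On the other hand, $g(0)\ge-pk\,\E\max_i\xi_i$, and $\E\max_i\xi_i\le(h/a)(1+\ln m)$.
\end{proof}

The \emph{record} of a run has one entry per iteration. The entry is either ``accept'' or a tuple $(i;l_1,\dots,l_{r_i})$, which lists the violated row and the released blocks in order. A record determines $\Pl$, $\lambda$ and the next block $j$, but it omits the sampled solutions.

For a finite record $\omega$, let $\Pi(\omega)$ be the product, over its rejections, of the factors
\begin{equation}\label{factor}
\ee\,q_i\,\frac{\ell_{l_1}\cdots\ell_{l_{r_i}}}{(\beta_i)_{r_i}},
\qquad q_i=P_j^\lambda\{u:u_i>0\}.
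\end{equation}
Here $j$ and $\lambda$ are taken just before that rejection, and $\ell_l$ is given by \eqref{ell}. The next lemma compares the placed blocks with independent samples drawn at the \emph{current} multiplier, although they were drawn at earlier ones.

\begin{lemma}\label{record}
Let the record $\omega$ lead to $\Pl$ and $\lambda$, and let $u^l\in U_l$ for $l\in\Pl$. The probability that the run begins with $\omega$ and that the placed blocks then have the usages $u^l$ is at most
\begin{equation}\label{dom}
\Pi(\omega)\prod_{l\in\Pl}P_l^\lambda(u^l).
\end{equation}
In particular, the run begins with $\omega$ with probability at most $\Pi(\omega)$.
\end{lemma}

\begin{proof}
We use induction on the length of $\omega$, the empty record being trivial. Given the current state, block $j$ is accepted with usage $u^j$ with probability at most $P_j^\lambda(u^j)$. So an acceptance preserves \eqref{dom}.

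Now append a rejection $(i;l_1,\dots,l_r)$, where $r=r_i$. Fix the usages $u^l$, $l\in\Pl$, before it. The rejection is possible only if
\begin{equation}\label{full}
\beta_i\le\sum_{l\in\Pl}u^l_i\le b_i
\end{equation}
and the new sample uses row $i$. The latter event has probability $q_i$. After $t$ releases, the placed blocks still use at least $\beta_i-t$ units of the row. The conditional probability of this entry is therefore at most
\[
q_i\,u_i^{l_1}\cdots u_i^{l_r}/(\beta_i)_r .
\]
Moreover, Lemma~\ref{smooth}(i), \eqref{full} and $s_ib_i\le h$ give
\[
\prod_{l\in\Pl}P_l^\lambda(u^l)\le\ee\prod_{l\in\Pl}P_l^{\lambda^+}(u^l).
\]
Combine these two bounds with \eqref{dom}. Then drop the restriction \eqref{full} and sum over the usages of the released blocks. Each released block $l$ contributes $\ell_l$. This produces the factor \eqref{factor} and proves \eqref{dom} for the longer record. The last assertion follows by summing \eqref{dom} over all usages.
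\end{proof}

\begin{theorem}\label{rand}
Suppose that $\beta_i\ge1$ for all $i$ and that there is a Slater point for the vector $\bar b$ in \eqref{par}. Then, for every $n\ge1$, Algorithm~\ref{alg2} satisfies
\[
\Pr(\text{at least $n$ rejections})\le\exp(p/R+phD-n).
\]
It stops at a feasible point with probability one. The expected number of subproblems is $O(pRhk\ln(2m)/a)$.
\end{theorem}

\begin{proof}
We compare $\Pi$ with a second weight $Q$ on records, again a product over the entries. An acceptance has weight $R/(R+1)$. A rejection $(i;l_1,\dots,l_{r_i})$ has weight
\begin{equation}\label{Q}
\frac1{R+1}\cdot\frac{q_i}{k}\cdot\prod_{t=1}^{r_i}\frac{\ell_{l_t}}{\ell},
\end{equation}
read as zero if $\ell=0$. Every usage vector has at most $k$ nonzero entries, so $\sum_iq_i\le k$. Thus the weights of the possible next entries sum to at most one. Let $\Omega_n$ be the set of records that end with their $n$th rejection. None of them is a prefix of another, and hence
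\begin{equation}\label{kraft}
\sum_{\omega\in\Omega_n}Q(\omega)\le1 .
\end{equation}

The inequality $z\le\ee^{z-1}$, the identity $s_i=r_i/\bar b_i$ and Lemma~\ref{smooth}(ii) yield
\[
(\ell/\bar b_i)^{r_i}\le\ee^{s_i(\ell-\bar b_i)}\le\ee^{g(\lambda^+)-g(\lambda)} .
\]
By \eqref{par}, the factor \eqref{factor} equals the weight \eqref{Q} multiplied by
\[
\frac{\ee k(R+1)\,\ell^{r_i}}{(\beta_i)_{r_i}}
=\ee^{-2}(\ell/\bar b_i)^{r_i}\le\ee^{-2+g(\lambda^+)-g(\lambda)} .
\]
Along a record, the increments of $g$ telescope. Their sum is at most $phD$ by Lemma~\ref{smooth}(iii).

A record in $\Omega_n$ has at most $Rn$ releases, and so at most $p+Rn$ acceptances. Each acceptance contributes $1+1/R\le\ee^{1/R}$ to the ratio of $\Pi$ to $Q$. Hence
\[
\Pi(\omega)\le Q(\omega)\exp\Big(\frac{p+Rn}{R}-2n+phD\Big),\quad\omega\in\Omega_n .
\]
Lemma~\ref{record} and \eqref{kraft} now give the tail bound. The expected number of rejections is therefore $O(phD)$. A run with $n$ rejections has at most $p+(R+1)n$ iterations, which completes the proof.
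\end{proof}

Three choices of $r_i$ make the margin explicit.

\begin{corollary}\label{regimes}
Suppose that a fractional point $y$ satisfies one of the following conditions. Then Algorithm~\ref{alg2}, with suitable $r_i$, finds a feasible point with $O(pK\ln(2m))$ expected subproblems.
\begin{itemize}
\item[(i)] The usage is $0/1$, $b=B\one$ for an integer $B\ge1$, and the load is at most $Bk^{-1/B}/110$. Here $K=B^2k^{1+1/B}$.
\item[(ii)] The usage is $0/1$, $b=B\one$ for an integer $B\ge4\Lambda$, where $\Lambda=\ln(\ee^3k(B+1))$, and the load is at most $B-2\sqrt{B\Lambda}$. Here $K=kB\Lambda$.
\item[(iii)] For some $0<\epsilon\le\frac12$ and $r=\lceil30\epsilon^{-1}\ln(k/\epsilon)\rceil$, all $b_i\ge2(r+1)/\epsilon$ and $Ay\le(1-\epsilon)b$. Here $K=kr^2/a$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $r_i=B$. Since $B!\ge(B/\ee)^B$ and $(\ee^3(B+1))^{1/B}\le2\ee^3$, we get $\bar b_i\ge Bk^{-1/B}/(2\ee^4)$. Note that $2\ee^4<110$. It follows that $h\le110Bk^{1/B}$.

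(ii) Take $r_i=r=\lceil\sqrt{B\Lambda}\rceil$. Then
\[
\bar b_i\ge(B-r+1)\ee^{-\Lambda/r}\ge B\big(1-\sqrt{\Lambda/B}\big)^2 .
\]
The right side is at least $B-2\sqrt{B\Lambda}$ and at least $B/4$, so $h\le4r$.

(iii) Take $r_i=r$ and put $z=\ln(k/\epsilon)\ge\ln2$. From $r+1\le60z/\epsilon$ we obtain
\[
\ln(\ee^3k(r+1))\le3+\ln60+2z\le15z\le\epsilon r/2 .
\]
Also $\beta_i-r+1\ge b_i-r-1\ge(1-\epsilon/2)b_i$. Hence $\bar b_i\ge(1-\epsilon/2)^2b_i\ge(1-\epsilon)b_i$ and $h\le2r$.

In each case, apply Theorem~\ref{rand}.
\end{proof}

By Proposition~\ref{lower}, the load in (i) is optimal up to an absolute constant. For large $k$, so is the additive margin in (ii) when $\ln k\le B\le k^{1/4}$.

\begin{remark}\label{cost}
In case (iii), suppose that a bound $F\ge c^\top y-f^0$ is known. Let $f_{\max}>0$ be the largest value of any $f_j$. Append the row $\sum_jf_j(x_j)/f_{\max}\le b_0$, replace $k$ by $k+1$, and lower $a$ if necessary. Choose $b_0$ as the larger of $F/((1-\epsilon)f_{\max})$ and $2(r+1)/\epsilon$. If the original rows satisfy (iii) for the new $k$, the output obeys
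\[
c^\top x-f^0\le\max\{F/(1-\epsilon),\ 2(r+1)f_{\max}/\epsilon\}.
\]
\end{remark}

\begin{remark}
The perturbation enters the proof only through Lemma~\ref{smooth}. Suppose instead that we can sample $x_l\in\X_l$ with probability $\exp(-\lambda^\top A_lx_l/h)/Z_l(\lambda)$, where $Z_l$ is the normalizing sum. Part (i) of the lemma then holds because $Z_l$ is nonincreasing. For $g(\lambda)=-h\sum_l\ln Z_l(\lambda)-\lambda^\top\bar b$, part (ii) is concavity. Part (iii) holds with $D=\max_l\ln|\X_l|$, since $g\le0$ and $g(0)=-h\sum_l\ln|\X_l|$. The expected number of samples is then $O(pRh(1+D))$, with no dependence on $a$ or $m$.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Online timetabling and routing}

Suppose that trains or routing requests arrive one at a time. Each is a block whose solutions are paths that use at most $k$ rows. All blocks seen so far must be served before the next one is revealed, and earlier blocks may be rerouted. In an acyclic space-time network, every subproblem is a shortest path computation. The fractional solution that serves the whole sequence is not available in advance, so it cannot be passed to a rounding algorithm.

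\begin{corollary}\label{online}
Let the usage be $0/1$.
\begin{itemize}
\item[(i)] If the whole sequence has a fractional point of load at most $1/(4k)$, a deterministic method maintains a conflict-free solution with at most $t$ reroutings during the first $t$ arrivals, for every $t$.
\item[(ii)] Let the sequence be fixed in advance and have a fractional point of load at most a known number $C$. For $0<\epsilon\le\frac12$, a randomized method keeps the usage of every row at most
\[
(1+2\epsilon)C+O\big(\epsilon^{-2}\ln(k/\epsilon)\big).
\]
The expected number of reroutings during the first $t$ arrivals is $O(tk\epsilon^{-2}\ln^2(k/\epsilon)\ln(2m))$.
\item[(iii)] In the setting of (ii) with $C=1$ and $k\ge3$, the usage can be kept at $O(\ln k/\ln\ln k)$ with $O(tk\ln^3k\,\ln(2m))$ expected reroutings.
\end{itemize}
\end{corollary}

\begin{proof}
Let both methods choose the waiting block of smallest index. They then touch block $t+1$ only after the first $t$ blocks are all placed. Up to that moment, the run is a run on those $t$ blocks, which inherit the load bound because usages are nonnegative.

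Part (i) follows from Theorem~\ref{det}(i). For (ii), apply Corollary~\ref{regimes}(iii) with $b_i=\max\{C/(1-\epsilon),2(r+1)/\epsilon\}$. For (iii), let $B$ be the least integer with $B!\ge\ee^3k(B+1)$, so that $B=O(\ln k/\ln\ln k)$. Take $b_i=r_i=B$. Then $\bar b_i\ge1$ and $h\le B^2$, and Theorem~\ref{rand} applies.
\end{proof}

Without rerouting, the usage can be $\Omega(\ln m)$ already for $C=k=1$ \cite{anr}. The bound in (iii) has the same order as the offline bound of \cite{llrs}.

\subsection{Hypergraph matching}

Let $E_1,\dots,E_p$ be families of nonempty sets of size at most $k$, with union $\N_m$. We seek pairwise disjoint representatives, that is, a perfect matching in the associated bipartite hypergraph of rank $k$. Let $M_j=\sum_{e\in E_j}|e|$, let $M=\sum_jM_j$ be the input size, and put $E_S=\bigcup_{j\in S}E_j$. Write $\tau$ for the minimum size of a hitting set. Its fractional version $\tau^*$ equals the fractional matching number.

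Representatives exist if $\tau(E_S)>(2k-1)(|S|-1)$ for all $S$ \cite{haxell}, or if $\tau^*(E_S)>k(|S|-1)$ for all $S$ \cite{abm}. For unbounded $k$, the algorithm of \cite{bhhs} takes polynomial time when $\tau(E_S)\ge4k^2|S|$. It takes time $M^{1+O(1/\sqrt{\log d})}$ when $\tau(E_S)\ge dk^2|S|$ with $d\ge4$.

\begin{theorem}\label{hyper}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\tau(E_S)\ge4k^2|S|$ for all $S\subseteq\N_p$;
\item[(ii)] $\tau^*(E_S)\ge8k(1+\ln k)|S|$ for all $S\subseteq\N_p$.
\end{itemize}
Then Algorithm~\ref{alg1} finds disjoint representatives deterministically, with $O(M)$ operations on integers of $O(\log M)$ bits.
\end{theorem}

\begin{proof}
View $E_j$ as the option list of block $j$. Fix $\lambda\ge0$, and let $v_j=\min_{e\in E_j}\sum_{i\in e}\lambda_i$ and $S_t=\{j:v_j\ge t\}$ for $t>0$. We claim that
\begin{equation}\label{hall}
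\sum_{j=1}^pv_j=\int_0^\infty|S_t|\,dt\le\frac{\|\lambda\|_1}{4k}.
\end{equation}

The set $\{i:\lambda_i\ge t/k\}$ hits every member of $E_{S_t}$. Under (i), its size is at least $4k^2|S_t|$. The integral of its size over $t$ is $k\|\lambda\|_1$, which gives \eqref{hall}.

For (ii), let $z_i(t)=\min\{1,2\lambda_i/t\}$ if $\lambda_i\ge t/(2k)$, and $z_i(t)=0$ otherwise. In any member of $E_{S_t}$, the elements with $\lambda_i<t/(2k)$ have total weight at most $t/2$. Hence $z(t)$ is a fractional hitting set for $E_{S_t}$, and $\|z(t)\|_1\ge8k(1+\ln k)|S_t|$. Since $\int_0^\infty z_i(t)\,dt=2(1+\ln k)\lambda_i$, we again obtain \eqref{hall}.

By the minimax theorem, \eqref{hall} yields a fractional point of load at most $1/(4k)$. Run Algorithm~\ref{alg1} with $c=0$ and $\delta_j=M_j$. Store the occupant of each row and a stack of waiting blocks, and update $\pi$ by \eqref{mono}. An iteration for block $j$, together with the later release of that block, takes $O(M_j)$ operations. By \eqref{main}, $\sum_jM_jN_j\le2M$.

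All weights and prices are integers. When a waiting block $j$ receives its weight, the proof of Theorem~\ref{det} and \eqref{philower} give $w_j\le W_j\le\Phi\le2M$. There are at most $2M$ iterations, so every price is at most $4M^2$.
\end{proof}

Part (ii) makes the theorems of \cite{ah,abm} constructive in linear time, at the cost of a factor $O(\ln(2k))$ in their hypotheses.

\section{Conclusion}

Single-block subproblems and ascending multipliers are enough to reach exact feasibility under a Slater margin that is independent of the numbers of rows and blocks. For $0/1$ usage, unit capacities and load at most $1/(4k)$, two subproblems per block suffice on average.

These are worst-case results. They do not cover nearly saturated unit-capacity networks with long paths, and we have not tested the methods numerically. We also do not reach the existence threshold $1/k$ of \cite{abm}. It remains open whether an efficient multiplier method can close this factor of four, and whether the margins of Theorem~\ref{rand} can be attained with a constant number of subproblems per block.

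\begin{thebibliography}{22}

\bibitem{wang} R. Wang, C. Zhang, S. Pu, J. Gao, and Z. Wen, ``A customized augmented Lagrangian method for block-structured integer programming,'' arXiv:2406.19605, 2024.

\bibitem{sun} K. Sun, M. Sun, and W. Yin, ``Decomposition methods for global solutions of mixed-integer linear programs,'' arXiv:2102.11980, 2021.

\bibitem{vujanic} R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mari\'ethoz, and M. Morari, ``A decomposition method for large scale MILPs, with performance guarantees and a power system application,'' \emph{Automatica}, vol. 67, 2016.

\bibitem{falsone} A. Falsone, K. Margellos, and M. Prandini, ``A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees,'' \emph{Automatica}, vol. 103, 2019.

\bibitem{pathfinder} L. McMurchie and C. Ebeling, ``PathFinder: A negotiation-based performance-driven router for FPGAs,'' in \emph{Proc. FPGA}, 1995.

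\bibitem{llrs} T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan, ``New algorithmic aspects of the local lemma with applications to routing and partitioning,'' \emph{SIAM J. Comput.}, vol. 31, 2001.

\bibitem{mt} R. A. Moser and G. Tardos, ``A constructive proof of the general Lov\'asz Local Lemma,'' \emph{J. ACM}, vol. 57, 2010.

\bibitem{hs} D. G. Harris and A. Srinivasan, ``The Moser--Tardos framework with partial resampling,'' \emph{J. ACM}, vol. 66, 2019.

\bibitem{harris} D. G. Harris, ``Deterministic algorithms for the Lov\'asz Local Lemma: Simpler, more general, and more parallel,'' arXiv:1909.08065, 2019.

\bibitem{dynamic} B. Haeupler, S. Mitrovi\'c, S. Ramachandran, W.-H. Sheu, and R. Tarjan, ``Dynamic construction of the Lov\'asz Local Lemma,'' arXiv:2604.20836, 2026.

\bibitem{haxell} P. E. Haxell, ``A condition for matchability in hypergraphs,'' \emph{Graphs Combin.}, vol. 11, 1995.

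\bibitem{ah} R. Aharoni and P. Haxell, ``Hall's theorem for hypergraphs,'' \emph{J. Graph Theory}, vol. 35, 2000.

\bibitem{abm} R. Aharoni, E. Berger, and R. Meshulam, ``Eigenvalues and homology of flag complexes and vector representations of graphs,'' \emph{Geom. Funct. Anal.}, vol. 15, 2005.

\bibitem{wdowinski} R. Wdowinski, ``Bounded degree graphs and hypergraphs with no full rainbow matchings,'' preprint, 2024.

\bibitem{annamalai} C. Annamalai, ``Finding perfect matchings in bipartite hypergraphs,'' arXiv:1509.07007, 2015.

\bibitem{bhhs} M. Buci\'c, Z. He, S.-E. Huang, and T. Saranurak, ``Disjoint paths in expanders in deterministic almost-linear time via hypergraph perfect matching,'' arXiv:2511.02214, 2025.

\bibitem{anr} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, 1995.

\bibitem{gks} A. Gupta, A. Kumar, and C. Stein, ``Maintaining assignments online: Matching, scheduling, and flows,'' in \emph{Proc. SODA}, 2014.

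\bibitem{kls} R. Krishnaswamy, S. Li, and V. Suriyanarayana, ``Online unrelated-machine load balancing and generalized flow with recourse,'' in \emph{Proc. STOC}, 2023.

\bibitem{bertsekas} D. P. Bertsekas, ``The auction algorithm: A distributed relaxation method for the assignment problem,'' \emph{Ann. Oper. Res.}, vol. 14, 1988.

\bibitem{fkmsz} J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang, ``On graph problems in a semi-streaming model,'' \emph{Theoret. Comput. Sci.}, vol. 348, 2005.

\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. System Sci.}, vol. 71, 2005.

\end{thebibliography}

\end{document}
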